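# Density of nonsingular extremal controls for an analytic extremization problem with fixed end-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a driftless control system with fixed end-points, the extremal controls of bounded energy are known to be equi-Lipschitz when no singular control joins the two points. We show that this conclusion can break down completely at the first energy level $E_*$ that carries a singular control. We construct bounded real-analytic vector fields of step two on $\mathbb R^{86}$, and two points, with the following properties for the quadratic cost. Every normal extremal between the points is nonsingular. Those of energy at most $E$ are equi-Lipschitz if and only if $E<E_*$. The energies of the normal extremals are dense in $[E_*,\infty)$, and their $L^2$-closure contains the control of every constant-speed curve that joins the points on a fixed surface and is monotone in one coordinate. In higher-dimensional versions, any prescribed number of components of the extremal controls is dense in the space of $L^2$ functions with zero mean. As an application, inversion mappings through these extremals admit no uniform bound above the level $E_*$.

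## 1. Introduction

An extremization problem asks for all the stationary points of a cost, and not only for its minimizers. For a driftless control system with fixed end-points and quadratic cost, these are the normal sub-Riemannian geodesics between two points. Passing to the limit along a family of them requires a priori estimates. One estimate always holds: the Hamiltonian is conserved, so the cost bounds the control pointwise. Further estimates depend on the singular controls.

When no singular control joins the two points, the situation is well understood. The energy satisfies the Palais–Smale condition [4]. Basco [3] showed, for a class of Lagrangians containing the quadratic one, that a bound on the cost of the extremals is equivalent to a uniform Lipschitz bound on their controls. He used this to build local inverses of the end-point map with uniform constants. Geodesics between two points have been counted in step-two Carnot groups [2] and on contact manifolds [11].

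In the presence of singular controls, much of the literature concerns minimizers. Their controls satisfy an integral Hölder estimate [13], although they need not be smooth [7, 8]. For stationary points, Agrachev, Boarotto and Lerario [1] proved that generic singular curves, in rank at least three, do not obstruct the deformation of sublevels. On the negative side, Lerario, Rizzi and Tiberio [12] built a smooth, non-analytic distribution whose singular curves reach every point. These results do not decide what survives of the estimate in [3] for the *nonsingular* extremals once singular controls are allowed. One might hope for a weaker modulus of continuity, for compactness, or for discreteness of the critical values, at least for analytic data of step two.

In this paper we show that all three can fail. Let $E_*$ be the least energy of a singular control joining the two points. On sublevels $\{\Phi\le E\}$ of the cost with $E<E_*$, the argument of [3] still applies. In our example the Lipschitz estimate fails for $E=E_*$ and compactness fails for every $E>E_*$. The critical values are dense in $[E_*,\infty)$, and the extremal controls approximate an infinite-dimensional family of merely measurable functions. This happens although no normal extremal between the points, and no minimizer, is singular. To our knowledge, no analytic structure with these density properties was known.

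The construction uses several known ideas. A square in a vertical coordinate forces singular curves to obey a constraint, as in Montgomery's example [14]. Hakavuori [9] realized trajectories of polynomial differential equations as singular curves. Our equation is a variant of Boshernitzan's universal formula [5] (see also [6, 16]), and Step 1 of Proposition 4.2 is an augmented Lagrangian estimate in the spirit of [10]. We add two ingredients. A projective change of variables makes the internal motion of the equation arbitrarily cheap while keeping both end-points fixed. A small Heisenberg circle then turns minimizers of a penalized problem into exact, nonsingular extremals.

Section 2 collects notation and the positive result below $E_*$. Section 3 describes the systems we use. Section 4 states and proves the main theorem, and Section 5 applies it to a priori estimates and inversion mappings.

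## 2. Background

All function spaces are taken on $[0,1]$. On $H^1_0$ we use the norm $\|\eta\|=\|\eta'\|_2$. We write $\|\cdot\|_*$ for the norm dual to $(\|\psi\|_2^2+\|\psi'\|_2^2)^{1/2}$ on $H^1$, with no boundary conditions on $\psi$. A dot denotes the derivative in the control time $s$. The constant $C$ may change from line to line.

### 2.1. Extremals and singular points

Let $X_1,\dots,X_m$ be smooth bounded vector fields on $\mathbb R^n$, and fix $x_0,x\in\mathbb R^n$. Consider
$$\dot\xi=\sum_i u_iX_i(\xi),\qquad \xi(0)=x_0,\qquad \Phi(u)=\frac12\int_0^1|u|^2\,ds .$$
The end-point map $\mathcal E(u)=\xi(1)$ is smooth on $L^2$. If $u_j\rightharpoonup u$, then $\mathcal E(u_j)\to\mathcal E(u)$ and $\mathrm d\mathcal E(u_j)\to\mathrm d\mathcal E(u)$ [1, Proposition 3].

Put $S(x)=\mathcal E^{-1}(x)$. A control $u\in S(x)$ is *singular* if $\mathrm d\mathcal E(u)$ is not onto. It is a *normal extremal* if $\mathrm d\Phi(u)=\lambda\cdot\mathrm d\mathcal E(u)$ for some multiplier $\lambda\in\mathbb R^n$. We denote these two sets by $S'(x)$ and $\mathcal N$, and put
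$$\mathcal R=\mathcal N\setminus S'(x),\qquad E_*=\inf_{S'(x)}\Phi .$$
A subscript $E$, as in $\mathcal N_E$, denotes intersection with $\{\Phi\le E\}$.

Let $u_\lambda=(p\cdot X_i(\xi))_i$, where $(\xi,p)$ is the trajectory of the Hamiltonian $\frac12\sum_i(p\cdot X_i)^2$ ending at $(x,\lambda)$. The normal extremals are the $u_\lambda$ for which $\xi(0)=x_0$ (see [15]). In particular,
$$|u(s)|=\sqrt{2\Phi(u)}\qquad\text{for all }s\text{ and all }u\in\mathcal N. \tag{1}$$

### 2.2. Below the first singular level

The next statement is standard. It is the sublevel form of the estimate in [3].

**Proposition 2.1.** *A family of normal extremals with bounded multipliers is equi-Lipschitz. If $E<E_*$, the multipliers of $\mathcal N_E$ are bounded. If moreover the $X_i$ are analytic, then $\Phi(\mathcal N_E)$ is finite.*

*Proof.* The first claim holds because $u_\lambda(s)$ is smooth in $(s,\lambda)$.

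Suppose that $u_j\in\mathcal N_E$ have multipliers with $|\lambda_j|\to\infty$. Along a subsequence, $u_j\rightharpoonup u$ and $\lambda_j/|\lambda_j|\to\lambda\neq0$. Then $u\in S(x)$, $\lambda\cdot\mathrm d\mathcal E(u)=0$ and $\Phi(u)\le E$. Hence $E\ge E_*$.

In the analytic case, a bounded part of the analytic set $\{\lambda:\xi(0)=x_0\}$ meets finitely many connected strata. On each stratum $\mathrm d(\Phi(u_\lambda))=\lambda\cdot\mathrm d(\mathcal E(u_\lambda))=0$. ∎

## 3. Problem statement and main assumptions

We ask what remains of Proposition 2.1 for $E\ge E_*$. We keep the quadratic cost and require the following.

**Assumption 1.** The $X_i$ are bounded, real-analytic and pointwise linearly independent. Together with their first brackets they span $\mathbb R^n$ at every point.

Assumptions 1–3 of [3] then hold. Since [3] counts singular controls among the extremals, its Assumption 4 amounts to $S'(x)=\emptyset$. This is the hypothesis we remove.

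Put $g(t)=t(1-t)$. Fix $\delta\ge0$, an integer $d\ge0$, and a polynomial one-form on $\mathbb R\times\mathbb R^d$ with values in $\mathbb R^d$,
$$\theta=A_0(t,\chi)\,dt+A_1(t,\chi)\,d\chi .$$
The state is $(\gamma,w,\sigma,z)$, where $\gamma=(t,\chi,a,b)$, with $\chi,a,\sigma\in\mathbb R^d$, $t,b,z\in\mathbb R$ and $w\in\mathbb R^2$. The dynamics is
$$
\begin{aligned}
(\dot\gamma,\dot w)&=u,\qquad \dot\sigma=(A_0+a)\dot t+A_1\dot\chi,\\
\dot z&=\big(|\sigma|^2+|a|^2+(b-\delta g(t))^2\big)\dot t-\tfrac12(w_1\dot w_2-w_2\dot w_1).
\end{aligned}\tag{2}
$$
Thus $m=2d+4$ and $n=3d+5$. We take $x_0=0$, and $x$ is the point with $t=1$ and all other coordinates zero. We write
$$z(1)=P(\gamma)-\mathcal A(w),\qquad \mathcal A(w)=\frac12\int_0^1(w_1\dot w_2-w_2\dot w_1)\,ds,$$
and
$$\ell=\int_0^1\sqrt{1+\delta^2g'(t)^2}\,dt .$$

**Lemma 3.1.** *After an analytic change of coordinates on $\mathbb R^n$, system (2) satisfies Assumption 1.*

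*Proof.* Independence is clear. Index the fields by the controlled coordinates. Then $[X_{a_l},X_t]=\partial_{\sigma_l}+2a_l\partial_z$ and $[X_{w_1},X_{w_2}]=-\partial_z$, which gives the bracket condition.

Put $D_1=(1+|\gamma|^2+|w|^2)^j$ and $D_2=D_1^2+|\sigma|^2$. For $j$ large,
$$|X_i\sigma|+|X_iD_1|\le CD_1,\qquad |X_iz|+|X_iD_2|\le CD_2 .$$
Replace $\sigma_l$ by $\operatorname{arsinh}(\sigma_l/D_1)$ and $z$ by $\operatorname{arsinh}(z/D_2)$. This is an analytic diffeomorphism, and the new coordinates have bounded derivatives along every $X_i$. ∎

Controls, costs, normality and singularity do not depend on coordinates, so we continue to use (2). Call a variation *proper* if it varies $(\gamma,w)$ by a function in $H^1_0$. A control in $S(x)$ is singular exactly when $\lambda_\sigma\cdot\sigma(1)+\lambda_zz(1)$ is stationary under proper variations for some $(\lambda_\sigma,\lambda_z)\ne0$. It is a normal extremal exactly when $\Phi+\lambda_\sigma\cdot\sigma(1)+\lambda_zz(1)$ is stationary for some $(\lambda_\sigma,\lambda_z)$.

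**Lemma 3.2.** *If $u\in S'(x)$, then $w\equiv0$ and $\Phi(u)\ge\ell^2/2$. If also $\delta>0$, then $u\notin\mathcal N$.*

*Proof.* Varying $a$ by $g(t(s))\lambda_\sigma$ changes $\lambda_\sigma\cdot\sigma(1)$ by $|\lambda_\sigma|^2\int g(t)\dot t\,ds=|\lambda_\sigma|^2/6$. So $\lambda_z=0$ would imply $\lambda_\sigma=0$, and therefore $\lambda_z\neq0$.

Variations of $w$ now give $\dot w=0$. Variations of $b$ give
$$(b-\delta g(t))\,\dot t=0\quad\text{a.e.}\tag{3}$$
The derivative of an $H^1$ function vanishes a.e. on its zero set. Hence $\dot b=\delta g'(t)\dot t$ a.e. on $\{\dot t\ne0\}$, and $|u|\ge\sqrt{1+\delta^2g'(t)^2}\,|\dot t|$ a.e. It follows that $\int|u|\ge\ell$ and $\Phi(u)\ge\ell^2/2$.

If $u$ is also normal, variations of $b$ and (3) give $\ddot b=0$, so $b\equiv0$. Integrating (3) then gives $\delta/6=0$. ∎

## 4. Density of constrained extremals

Given $k\le d$, let $y\in\mathbb R^k$ denote the first $k$ coordinates of $\chi$. Let $\Sigma$ be the parabolic cylinder on which $b=\delta g(t)$ and all coordinates other than $t,y,b$ vanish. Let $\mathcal U$ be the set of controls $(\dot\gamma,0)$ of the Lipschitz curves in $\Sigma$ from $x_0$ to $x$ that have constant speed and nondecreasing $t$. No continuity of these controls is required.

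**Theorem 4.1 (Density of extremals).** *For each $k\ge1$ there is a polynomial form $\theta$, with $d=11k+16$ and hence $n=33k+53$, such that system (2) has the following properties for every $\delta\ge0$.*

1. *$\mathcal U\subset S'(x)$ and $E_*=\ell^2/2$.*
2. *Every element of $\mathcal U$ is an $L^2$-limit of nonsingular normal extremals joining $x_0$ to $x$.*
3. *If $\delta>0$, then $\mathcal N=\mathcal R$ and $\min_{S(x)}\Phi<E_*$. Moreover $\mathcal N_E$ is equi-Lipschitz if and only if $E<E_*$.*

By (1), the constant-speed condition is necessary in statement 2.

### 4.1. Some preparatory results

For a function $\chi(t)$, put $\Theta(\chi)=A_0(t,\chi)+A_1(t,\chi)\chi'$. Let $\bar\chi$ be smooth on $[0,1]$ and vanish at both ends. Let $\mathcal D$ be the linearization of $\Theta$ at $\bar\chi$, and put
$$f=\Big(\bar\chi'\big/\sqrt{1+\delta^2g'^2+|\bar\chi'|^2}\Big)' .$$
We call $\bar\chi$ *rigid* if:

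- **(R1)** $\Theta(\bar\chi)=0$;
- **(R2)** $\mathcal D$ is injective on $H^1_0$;
- **(R3)** there is $\bar\psi\in H^1$ such that $\int f\cdot\eta=\int\bar\psi\cdot\mathcal D\eta$ for all $\eta\in H_0^1$.

**Proposition 4.2.** *Let $\bar\chi$ be rigid, and assume that $\bar V=(\bar\chi,0,\delta g)$ is not identically zero. Let $\bar\gamma$ be the constant-speed parametrization of $t\mapsto(t,\bar V(t))$, and put $\bar u=(\dot{\bar\gamma},0)$. Then there are $u_N\in\mathcal R$, for all large integers $N$, such that*
$$u_N\to\bar u\ \text{uniformly},\qquad \Phi(u_N)<\Phi(\bar u),\qquad \operatorname{Lip}(u_N)\to\infty .$$

*Proof.* For $V=(\chi,a,b)\in H^1_0$, regarded as a function of $t$, put
$$\sigma_V(t)=\int_0^t(\Theta(\chi)+a),\qquad P(V)=\int_0^1|\sigma_V|^2+|a|^2+(b-\delta g)^2 .$$
Let $\mathcal C=\{V:\sigma_V(1)=0\}$. Weak convergence of $V$ in $H^1_0$ implies uniform convergence of $\sigma_V$. So $P$ is weakly sequentially continuous and $\mathcal C$ is weakly sequentially closed.

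Fix $v_0>\|\bar V'\|_\infty$ and put
$$\phi(v)=\sqrt{1+|v|^2}+(|v|-v_0)_+^2,\qquad J(V)=\int_0^1\phi(V').$$
The function $\phi$ is strongly convex and $\nabla\phi$ is bi-Lipschitz. If $\|V'\|_\infty\le v_0$, then $J(V)$ is the length of the graph of $V$. Write $\bar J=J(\bar V)$.

*Step 1: a local inequality.* We claim that there are $\varrho,\kappa,C>0$ such that
$$J(V)\ge\bar J+\kappa\|V-\bar V\|^2-C\sqrt{P(V)}\quad\text{for }V\in\mathcal C,\ \|V-\bar V\|\le\varrho. \tag{4}$$

Let $V\in\mathcal C$ with $\|V-\bar V\|\le1$, and put $\eta=\chi-\bar\chi$. For $\psi\in H^1$ we have
$$\int\psi\cdot\Theta(\chi)=-\int(\psi'\cdot\sigma_V+\psi\cdot a),$$
so $\|\Theta(\chi)\|_*\le\sqrt{P(V)}$. By (R1), $|\Theta(\chi)-\mathcal D\eta|\le C(|\eta|^2+|\eta||\eta'|)$. Therefore
$$\|\mathcal D\eta\|_*\le\sqrt{P(V)}+C\|\eta\|_\infty\|\eta\|. \tag{5}$$

For every $\varepsilon>0$ there is $C_\varepsilon$ such that
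$$\|\eta\|_\infty\le\varepsilon\|\eta\|+C_\varepsilon\|\mathcal D\eta\|_*\qquad\text{on }H^1_0 .$$
Otherwise there would be a bounded sequence in $H^1_0$ with $\|\eta_j\|_\infty=1$ and $\|\mathcal D\eta_j\|_*\to0$. A weak limit point would contradict (R2).

Insert this bound in (5). If $\|\eta\|\le1/(2CC_\varepsilon)$, we obtain
$$\|\mathcal D\eta\|_*\le2\sqrt{P(V)}+2C\varepsilon\|\eta\|^2 .$$
The $a$-component of $\nabla\phi(\bar V')$ is zero. Integration by parts and (R3) thus give
$$|\mathrm dJ(\bar V)(V-\bar V)|\le C\|\mathcal D\eta\|_*+C\|b-\delta g\|_2\le C\sqrt{P(V)}+C\varepsilon\|\eta\|^2,$$
with $C$ independent of $\varepsilon$. Strong convexity of $\phi$ yields (4) once $\varepsilon$, and then $\varrho$, are small.

*Step 2: penalization.* Let $V_N$ be any minimizer of
$$I_N=\tfrac12J^2+2\pi NP$$
on $\mathcal C\cap\{\|V-\bar V\|\le\varrho\}$. It exists by the direct method. Put $J_N=J(V_N)\ge1$ and $P_N=P(V_N)$. Comparison with $\bar V$ gives $J_N\le\bar J$. Together with (4), it also gives
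$$2\pi NP_N\le\bar J(\bar J-J_N)\le C\sqrt{P_N}.$$
Hence
$$N\sqrt{P_N}\le C,\qquad\|V_N-\bar V\|^2\le C/N. \tag{6}$$

For large $N$ the ball constraint is therefore inactive. The map $V\mapsto\sigma_V(1)$ is a submersion, as one sees by varying $a$. So $I_N+\alpha_N\cdot\sigma_V(1)$ is stationary at $V_N$ for some $\alpha_N\in\mathbb R^d$.

*Step 3: convergence in $C^1$.* Write $V_N=(\chi,a,b)$ and put
$$\Lambda=\frac{4\pi N}{J_N},\qquad\psi(t)=\frac{\alpha_N}{J_N}+\Lambda\int_t^1\sigma_{V_N},\qquad M=\nabla\phi(V_N').$$
With $M=(M_\chi,M_a,M_b)$, the Euler–Lagrange equations are
$$M_a'=\psi+\Lambda a,\qquad M_b'=\Lambda(b-\delta g),\qquad(M_\chi+A_1^{T}\psi)'=(\partial_\chi\Theta)^{T}\psi. \tag{7}$$
Here $\partial_\chi\Theta$ is the derivative of $A_0+A_1\chi'$ with $\chi'$ held fixed.

We have $\|\psi'\|_2\le\Lambda\sqrt{P_N}$. Testing the first equation against $g$ bounds $\int g\psi$, and hence
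$$\|\psi\|_\infty\le C\big(N\sqrt{P_N}+\|M_a\|_2\big).$$
Since $V_N$ is bounded in $H^1$, (7) now gives
$$\|M'\|_2\le C\big(N\sqrt{P_N}+\|M_a\|_2\big). \tag{8}$$

By (6), $M\to\nabla\phi(\bar V')$ in $L^2$, and in particular $\|M_a\|_2\to0$. By (6) and (8), $M$ is bounded in $H^1$, so the convergence is uniform. Thus $V_N\to\bar V$ in $C^1$. For large $N$, the functional $J$ is then the length on a $C^1$-neighbourhood of $V_N$, and (7) shows that $V_N$ is smooth.

Suppose that $N\sqrt{P_N}\to0$ along a subsequence. Then (8) makes $\bar V'$ constant, so $\bar V=0$, which is excluded. Therefore
$$P_N\ge C^{-1}N^{-2}\quad\text{for large }N. \tag{9}$$
This holds for every choice of minimizers. Since $P(\bar V)=0$, the function $\bar V$ is not a minimizer for large $N$, and $I_N(V_N)<\bar J^2/2$.

*Step 4: closing the end-point.* Let $\gamma_N$ be the constant-speed parametrization of the graph of $V_N$. Small smooth variations of $\gamma_N$ with fixed ends are again graphs. Length, $P$ and $\sigma(1)$ do not depend on the parametrization. Energy is at least half the squared length, with equality at $\gamma_N$, so these two have the same first variation there. Consequently
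$$\tfrac12\int|\dot\gamma|^2+2\pi NP(\gamma)+\alpha_N\cdot\sigma(1)$$
is stationary at $\gamma_N$ under smooth proper variations, and by density under all proper variations.

Identify $\mathbb R^2$ with $\mathbb C$ and put
$$w_N(s)=\sqrt{P_N/(\pi N)}\,\big(e^{2\pi iNs}-1\big).$$
Then $\mathcal A(w_N)=P_N$. Since $\ddot w_N=2\pi iN\dot w_N$, the loop $w_N$ is stationary for $\frac12\int|\dot w|^2-2\pi N\mathcal A(w)$.

Let $u_N=(\dot\gamma_N,\dot w_N)$. Its trajectory has $\sigma(1)=0$ and $z(1)=0$, so $u_N\in S(x)$. It is stationary for $\Phi+\alpha_N\cdot\sigma(1)+2\pi Nz(1)$, so $u_N\in\mathcal N$. By (9) and Lemma 3.2 it is nonsingular.

Finally, $|\dot w_N|^2=4\pi NP_N$. Hence $u_N\to\bar u$ uniformly by (6) and Step 3, and $\Phi(u_N)=I_N(V_N)<\Phi(\bar u)$. By (9), $|\ddot w_N|\ge\sqrt N/C$. ∎

We next construct one boundary value problem with a dense supply of nondegenerate solutions. Put $D=5k+8$. Write $\zeta=(\zeta_0,\hat\zeta)\in\mathbb R\times\mathbb R^{D-1}$, and let $Y\in\mathbb R^k$ be the last $k$ components of $\zeta$.

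**Lemma 4.3.** *There are polynomial maps $Q(\zeta)$ and $R(\tau,\zeta)$ with values in $\mathbb R^D$, of degree at most two in $\zeta$, with $Q_0=0$ and with no term in $\zeta_0^2$, that have the following property. For every $F\in C_c^\infty((0,1);\mathbb R^k)$ and $\varepsilon>0$, the problem*
$$\zeta'=Q(\zeta)\ \text{ on }[0,1],\qquad\int_0^1R(\tau,\zeta(\tau))\,d\tau=0\tag{10}$$
*has a solution whose linearized problem has only the zero solution, and such that*
$$\|Y-F\|_{C^1}\le\varepsilon,\qquad\zeta_0\ge1/\varepsilon,\qquad\|\hat\zeta\|_{C^1}\le\varepsilon\zeta_0 .$$

*Proof.* The unknowns are $\zeta_0,\mu,\nu,K\in\mathbb R$, $p,r\in\mathbb C$, $q\in\mathbb C^k$ and $\beta,Z,Y\in\mathbb R^k$. The equations are
$$
\begin{gathered}
\zeta_0'=\mu'=\nu'=0,\qquad p'=i\nu p,\qquad r'=i\mu r,\qquad K'=-K\operatorname{Im}p,\\
\beta_j'=\beta_j,\qquad q_j'=i\beta_jq_j,\qquad Z_j'=K\operatorname{Im}q_j,\qquad Y_j'=Z_j .
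\end{gathered}
$$
We impose $D$ real conditions:
$$\zeta_0=|p|^2,\quad p(0)=\mu^2,\quad K(0)=\mu,\quad r(0)=q_j(0)=1,\quad Z(0)=Y(0)=0, \tag{11}$$
$$\operatorname{Im}p(1)=\operatorname{Im}r(1)=\operatorname{Im}q_j(1)=0. \tag{12}$$
Along every solution of the equations, $\zeta_0$, $\mu$ and $|p|^2$ are constant, and
$$\zeta(0)=\int_0^1\big(\zeta+(\tau-1)Q(\zeta)\big)d\tau,\qquad\zeta(1)=\int_0^1\big(\zeta+\tau Q(\zeta)\big)d\tau .$$
So (11)–(12) can be written as in (10), with $R$ of the required form.

Conditions (11) express $\zeta(0)$ as a smooth function of $(\nu,\mu,\beta(0))$, and their Jacobian in the remaining variables is triangular with unit diagonal. Conditions (12) then read
$$\mu^2\sin\nu=0,\qquad\sin\mu=0,\qquad\sin\big((e-1)\beta_j(0)\big)=0 .$$
Thus we get a nondegenerate solution whenever
$$\nu=2\pi L,\qquad \mu/2\pi\in\mathbb N_{>0},\qquad \beta_j(0)=2\pi B_j/(e-1),$$
with integers $L\ge1$ and $B_j$. For this solution $\zeta_0=\mu^4$ and
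$$K=\mu\exp\Big(-\frac{\mu^2(1-\cos\nu\tau)}{\nu}\Big),\qquad Z_j'=K\sin\big(2\pi B_j\alpha(\tau)\big),\qquad\alpha(\tau)=\frac{e^\tau-1}{e-1}.$$

Put $\Delta_{jl}=F_j'(l/L)-F_j'((l-1)/L)$. Then $|\Delta_{jl}|\le C/L$, with $C$ depending only on $F$. Take $L$ so large that $\sqrt L\,|\Delta_{jl}|\le1$. Since $e^{1/L}$ is transcendental, the numbers $\alpha(l/L)$, $1\le l\le L$, are linearly independent over $\mathbb Q$. The last of them is $1$. By Kronecker's theorem we can choose $B_j$ such that
$$\big|L^{-1/2}\sin\big(2\pi B_j\alpha(l/L)\big)-\Delta_{jl}\big|\le L^{-2}\qquad(1\le l<L).$$

Now fix $L$ and $B$, and let $\mu\to\infty$. By Laplace's method, $K\,d\tau$ converges weakly to point masses of size $\sqrt{2\pi/\nu}=L^{-1/2}$ at the points $l/L$, with half masses at $0$ and $1$.

On the interval of length $1/L$ centred at $l/L$, with $1\le l<L$, the integral of $Z_j'$ therefore tends to a number within $L^{-2}$ of $\Delta_{jl}$. The integral of $|Z_j'|$ tends to the modulus of that number. On the two remaining half intervals both limits are zero, because the sine vanishes at $0$ and $1$. Summing, and using $F(0)=F'(0)=0$, we get
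$$\limsup_{\mu\to\infty}\|Y-F\|_{C^1}\le C/L .$$
Also $\|\hat\zeta\|_{C^1}=O(\mu^3)$, while $\zeta_0=\mu^4$. It suffices to choose $L$ large, then $B$, and then $\mu$ large. ∎

We now define $\theta$. Let
$$\chi=(y,c,\hat\Xi,\rho)\in\mathbb R^k\times\mathbb R\times\mathbb R^{D-1}\times\mathbb R^D,$$
so that $d=k+2D=11k+16$. Put $\Xi=(g(t),\hat\Xi)\in\mathbb R^D$, and let $\Xi_Y$ be its last $k$ components. The function $h(t)=30\int_0^tg^2$ maps $[0,1]$ increasingly onto itself. Define $\theta=(\theta^1,\theta^2,\theta^3)$ by
$$
\begin{aligned}
\theta^1&=c\,d\Xi-\Xi\,dc-h'(t)\,c^2Q(\Xi/c)\,dt,\\
\theta^2&=d\rho-c^2R(h(t),\Xi/c)\,dt,\\
\theta^3&=d\big(cy-g^3\,\Xi_Y\big).
\end{aligned}\tag{13}
$$
These forms are polynomial. Since $Q$ and $R$ have no term in $\zeta_0^2$, the restriction of $\theta$ to the subspace $\{c=0,\ \hat\Xi=0,\ \rho=0\}$ vanishes.

**Proposition 4.4.** *For the form (13) and any $y\in C_c^\infty((0,1);\mathbb R^k)$, there are nonzero rigid functions converging to $(y,0,0,0)$ in $C^1$.*

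*Proof.* Apply Lemma 4.3 to $F=(y/g^3)\circ h^{-1}$, and put
$$\bar c=g/\zeta_0,\qquad\bar\Xi=\bar c\,\zeta\circ h,\qquad\bar y=g^3\,Y\circ h,\qquad\bar\rho(t)=\int_0^t\bar c^{\,2}R(h,\zeta\circ h).$$
The zeroth component of $\bar\Xi$ is $g$, as required. By (10), $\bar\rho(1)=0$. So these functions define a smooth nonzero $\bar\chi$ vanishing at both ends. The estimates of Lemma 4.3 give $|R|\le C\varepsilon\zeta_0^2$ along the solution, and $\bar\chi\to(y,0,0,0)$ in $C^1$ as $\varepsilon\to0$.

To verify rigidity, use on $\{0<t<1,\ c>0\}$ the coordinates
$$\omega=\Xi/c,\qquad\rho,\qquad\upsilon=cy-g^3\Xi_Y .$$
The inverse change is
$$c=g/\omega_0,\qquad\Xi=g\,\omega/\omega_0,\qquad y=\omega_0\upsilon/g+g^3\omega_Y. \tag{14}$$
In these coordinates
$$\Theta=\big(c^2(\omega'-h'Q(\omega)),\ \ \rho'-g^2\omega_0^{-2}R(h,\omega),\ \ \upsilon'\big).$$
Along $\bar\chi$ we have $\omega=\zeta\circ h$ and $\upsilon=0$. This proves (R1).

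Let $(\eta_1,\eta_2,\eta_3)$ be the variation of $(\omega,\rho,\upsilon)$ induced by a variation $\eta$ of $\chi$. Then
$$\mathcal D\eta=\big(\bar c^{\,2}(\eta_1'-g^2\mathsf Q\eta_1),\ \ \eta_2'-g^2\mathsf R\eta_1,\ \ \eta_3'\big).$$
Here $\mathsf Q=30\,\mathrm dQ$ and $\mathsf R=\partial_\omega(\omega_0^{-2}R)$ are evaluated along $\bar\chi$, and both are smooth on $[0,1]$. Let $\Psi'=g^2\mathsf Q\Psi$ with $\Psi(0)=I$, and put
$$\Gamma=\int_0^1g^2\,\mathsf R\,\Psi\,dt .$$
Along solutions of $\omega'=h'Q(\omega)$ the component $\omega_0$ is constant, and $\int R\,d\tau=0$ at our solution. Hence $\Gamma$ is $(30\zeta_0^2)^{-1}$ times the differential of $\zeta(0)\mapsto\int R\,d\tau$. It is invertible by Lemma 4.3.

Let $\eta\in H_0^1$ satisfy $\mathcal D\eta=0$. Then $\eta_3$ is constant and tends to zero at the ends, so $\eta_3=0$. Also $\eta_1=\Psi v$ for a constant vector $v$. Since $\eta_2$ vanishes at both ends, $\Gamma v=0$. Thus $v=0$ and $\eta=0$, which proves (R2).

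For (R3), by density it suffices to consider $\eta\in C_c^\infty(0,1)$. Since $\bar y$ is $g^3$ times a smooth function, the $y$-component of $f$ is $g$ times a smooth function. By (14),
$$f\cdot\eta=g\,f_1\cdot\eta_1+f_2\cdot\eta_2+f_3\cdot\eta_3$$
with $f_1,f_2,f_3$ smooth on $[0,1]$. Choose $\psi_2,\psi_3$ with $\psi_2'=-f_2$ and $\psi_3'=-f_3$, and solve
$$-\psi_1'-g^2\mathsf Q^T\psi_1=g\,f_1+g^2\mathsf R^T\psi_2,\qquad\psi_1(0)=0. \tag{15}$$
Adding a constant $v$ to $\psi_2$ changes $\Psi(1)^T\psi_1(1)$ by $-\Gamma^Tv$. We may therefore arrange that $\psi_1(1)=0$.

By (15), $\psi_1'$ then also vanishes at both ends. Hence $\bar\psi=(\psi_1/\bar c^{\,2},\psi_2,\psi_3)$ is smooth on $[0,1]$. Integration by parts gives $\int\bar\psi\cdot\mathcal D\eta=\int f\cdot\eta$. ∎

### 4.2. Proof of Theorem 4.1

We take $\theta$ as in (13).

*Statement 1.* The form $\theta$ vanishes on $\Sigma$, so every Lipschitz curve in $\Sigma$ is a trajectory of (2). Along it, $\sigma$, $a$, $b-\delta g(t)$ and $w$ are zero. The first variation of $z(1)$ therefore vanishes, and $\mathcal U\subset S'(x)$. The element of $\mathcal U$ with $y=0$ has cost $\ell^2/2$. Lemma 3.2 gives $E_*=\ell^2/2$.

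*Statement 2.* First consider the curve in $\Sigma$ given by the graph of a function $y\in C_c^\infty(0,1)$ of $t$. By Propositions 4.4 and 4.2, its constant-speed control is a uniform limit of elements of $\mathcal R$.

Now let $\gamma$ be any curve with control in $\mathcal U$, and let $t(s),y(s)$ be its components. Approximate $t$ in $W^{1,1}$ by smooth increasing diffeomorphisms $t_j$ of $[0,1]$. Approximate $y$ in $W^{1,1}$ by $y_j\in C_c^\infty(0,1)$. The resulting curves $\gamma_j$ in $\Sigma$ are graphs of the previous kind, and they converge to $\gamma$ in $W^{1,1}$.

Since $\gamma$ has constant nonzero speed, the normalized arclength functions of $\gamma_j$ converge uniformly to the identity. Their constant-speed parametrizations therefore converge uniformly to $\gamma$, and the speeds converge as well. The corresponding controls converge weakly in $L^2$ with convergence of norms, hence strongly. This proves statement 2.

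*Statement 3.* Let $\delta>0$. Lemma 3.2 gives $\mathcal N=\mathcal R$, and Proposition 2.1 gives the Lipschitz bound for $E<E_*$.

Apply Proposition 4.2 to system (2) with $d=0$, where rigidity is vacuous. It gives normal extremals of cost less than $\ell^2/2$, with $w\not\equiv0$ and unbounded Lipschitz constants. Extend them to the full system by $\chi=a=0$.

Then $\sigma\equiv0$, because $\theta$ vanishes along the $t$-axis. The quantities $\dot\chi$, $\dot a$, $a$ and $\sigma$ enter $\Phi$ and $z(1)$ quadratically, so they contribute nothing to the first variations. The extended controls are thus normal extremals, with $\lambda_\sigma=0$. Hence $\min_{S(x)}\Phi<E_*$, and $\mathcal N_E$ is not equi-Lipschitz for any $E\ge E_*$. ∎

## 5. Application to a priori estimates and inversion mappings

We work with the systems of Theorem 4.1. For $k\ge2$, let $\Pi u$ denote the first $k-1$ components of $\dot y$.

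**Corollary 5.1.**

1. *$\Phi(\mathcal N_E)$ is finite for $E<E_*$, whereas the closure of $\Phi(\mathcal R)$ contains $[E_*,\infty)$.*
2. *For $E>E_*$, the set $\mathcal R_E$ is not precompact in $L^1$. In particular it has no common modulus of continuity.*
3. *If $k\ge2$, then $\Pi(\mathcal R)$ is dense in $\{v\in L^2(0,1;\mathbb R^{k-1}):\int v=0\}$.*
4. *If $k\ge2$, $\delta=0$ and $E>1/2$, then $\Pi(\mathcal R_E)$ is $L^2$-dense in $\Pi\{u\in S(x):\|u\|_\infty\le\sqrt{2E}\}$.*

Statement 4 says that these components of the nonsingular extremals satisfy no $L^2$-closed condition beyond those that follow from the end-point constraint and the pointwise bound given by (1).

*Proof.* Let $v:[0,1]\to\mathbb R^k$ be measurable, with constant modulus and zero mean. Run through the parabola $b=\delta g(t)$ at speed $\ell$ and take $\dot y=v$. This gives an element of $\mathcal U$ of cost $E_*+|v|^2/2$.

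Statement 1 now follows from Theorem 4.1 and Proposition 2.1.

For statement 2, take for $v$ the Rademacher functions multiplied by a fixed small nonzero vector. These controls lie in the closure of $\mathcal R_E$ and are uniformly separated in $L^1$.

For statement 3, let $v$ be bounded with values in $\mathbb R^{k-1}$ and zero mean. Complete it by the component $\pm(\|v\|_\infty^2-|v|^2)^{1/2}$, changing the sign once so that the mean is zero. Bounded functions are dense, so the claim follows.

For statement 4, let $u\in S(x)$ with $\|u\|_\infty\le\sqrt{2E}$. Replace $u$ by a convex combination, arbitrarily close to it, of $u$ and the constant control with $\dot t=1$ and all other components zero. We still have $\int\dot t=1$ and $\int\Pi u=0$, and now $\|u\|_\infty\le\ell'<\sqrt{2E}$ for some $\ell'$. Put
$$v=\Pi u,\qquad \varphi=(\ell'^2-|v|^2)^{1/2},\qquad I=\int\varphi\ge\int\dot t=1 .$$
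Define a new control by $\dot t=\varphi/I$ and $\dot y=(v,\pm\varphi\sqrt{1-I^{-2}})$, with the sign chosen as before and all other components zero. It belongs to $\mathcal U$, has cost less than $E$, and projects to $v$. ∎

For $\delta=0$ the distance from $x_0$ to $x$ is $1$ and $E_*=1/2$. The lengths of the nonsingular normal geodesics between these points are then dense in $[1,\infty)$, the whole range allowed by the distance.

The inversion mappings of [3] pass through the extremals, with constants that are uniform over them. This uniformity fails above $E_*$, even for inverses with values in $L^2$.

**Corollary 5.2 (Inversion mappings).** *Let $E>E_*$. For each $u\in\mathcal R_E$, let $\mathfrak u_u$ be any local right inverse of $\mathcal E$, with values in $L^2$, that is differentiable at $x$ and satisfies $\mathfrak u_u(x)=u$. Then*
$$\sup_{u\in\mathcal R_E}\|\mathrm d\mathfrak u_u(x)\|=\infty .$$

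*Proof.* If $\lambda$ is the multiplier of $u$, then $\lambda=\mathrm d\Phi(u)\circ\mathrm d\mathfrak u_u(x)$. Hence $|\lambda|\le\sqrt{2E}\,\|\mathrm d\mathfrak u_u(x)\|$. A finite supremum would make $\mathcal R_E$ equi-Lipschitz by Proposition 2.1, contrary to Corollary 5.1. ∎

## 6. Conclusions

For the quadratic cost, the uniform Lipschitz estimate of [3] extends to every sublevel strictly below the first singular energy, and in general no further. The absence of singular controls cannot be replaced by the absence of singular minimizers or of singular normal extremals, even for analytic systems of step two. Above that energy, compactness of the nonsingular extremals and discreteness of their critical values can both be lost.

The examples have large dimension, and their end-points are special. We do not know the least dimension in which the critical values can be dense in an interval. We also do not know whether this can occur in a Carnot group.
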